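# Minibatch Auxiliary-Variable ICA Can Converge to a Prescribed Wrong Answer: A Clipping Threshold for the Laplace Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehta et al. (2025) propose a minibatch algorithm for supervised independent component analysis and analyze its full batch counterpart. We show that, for the Laplace likelihood, their stationarity guarantee does not extend to the minibatch algorithm. Given reference data and any orthogonal matrix, we construct a dataset with nearly the same unsupervised objective, up to scale. On it, with high probability from a random start, the normalized rows converge to those of the chosen matrix, up to sign. The dataset depends on the schedules, the batch sizes and the initial distribution, and its batches consist of whole trials with more samples than channels.

We also determine how much clipping of the auxiliary variables removes the failure. Let the learning rate decay as $k^{-\beta}$ with $1/2<\beta\le1$, and cap these variables at order $k^{\gamma}$ with $\gamma>0$. The failure persists for every $\gamma>\beta$. For every $\gamma<\beta$, all limit points are almost surely stationary, provided the losses are smooth and the iterates are bounded. Without supervision, boundedness is automatic for full-rank data.

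## 1 Introduction

Independent component analysis (ICA) looks for an invertible matrix $W$ that turns a multichannel recording into independent signals. In the multi-trial formulation of Mehta et al. (2025), the data are trials $z_1,\dots,z_N\in\mathbb R^{C\times T}$, with columns $z_{i,t}$ and labels $y_{i,1},\dots,y_{i,M}$, where $M\le C$. The objective is

$$
\Phi(W,\theta)=\underbrace{-\log|\det W|}_{L(W)}+\underbrace{\frac1{NT}\sum_{i,c,t}g(W_{c\cdot}^\top z_{i,t})}_{H(W)}+\underbrace{\frac\lambda N\sum_{i,m}\ell_m(W_{m\cdot}^\top z_i,y_{i,m},\theta_m)+\frac\mu2\|\theta\|^2}_{S(W,\theta)}. \tag{1}
$$

Their two examples of $g$ are the Laplace loss $|r|$ and the Huber loss. Their algorithm, MultiICA, majorizes each term of $H$ by a quadratic and takes a proximal step in one row of $W$ at a time. The curvatures of these quadratics are the auxiliary variables.

The guarantees in that paper concern full batches, and its stationarity result (Proposition 3) assumes bounded auxiliary variables. Its experiments use a minibatch variant, which computes the curvature and the gradient from the same samples. We ask how far the stationarity guarantee extends to this variant.

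**Contributions.** For the Laplace likelihood, the limit of the minibatch algorithm need not be related to the objective. In any dimension, the rows can be steered to any orthogonal basis while the unsupervised objective stays arbitrarily close to a given one, up to scale (Theorem 2). The construction samples whole trials and allows constant or decreasing learning rates. A supervised example shows that failure also occurs, with positive probability, when time points are subsampled (Proposition 4).

Both examples survive if small residuals are floored at a level that vanishes polynomially faster than the learning rate. Conversely, a floor that vanishes more slowly than the learning rate restores stationarity under standard step-size, smoothness and boundedness conditions (Theorem 1). That theorem also covers the unmodified Huber algorithm. For power-law schedules, the two results leave only equal exponents undecided (Corollary 3).

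**Related Work.** The row updates descend from auxiliary-function ICA (Ono and Miyabe, 2010; Ono, 2011). Ablin et al. (2019) give stochastic versions that accumulate curvature matrices across batches, and our examples do not apply to those. General analyses of stochastic surrogate methods assume uniform quadratic control of the surrogate error (Mairal, 2013; Davis and Drusvyatskiy, 2019), which Laplace majorizers lack. Our positive result combines the Moreau envelope argument of Davis and Drusvyatskiy with the use of Sard's theorem in stochastic approximation (Benaïm et al., 2005; Davis et al., 2020).

Each row update is a step of iteratively reweighted least squares. In the deterministic setting, the smoothing level can be sent to zero while retaining linear convergence, under null space conditions (Daubechies et al., 2010; Peng et al., 2022). Deterministic failures are also known. Straszak and Vishnoi (2016) exhibit a bad starting point for the unsmoothed method, and Aravkin et al. (2019) defeat a particular smoothing rule. The failure here comes from sampling and is governed by the ratio of the smoothing level to the learning rate.

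The closest idea is due to Reddi et al. (2018), who make Adam fail by letting a batch-dependent preconditioner damp rare, large gradients. We use rare, large trials in the same spirit. Attraction to invariant sets under multiplicative noise is also known for stochastic gradient descent (Ziyin et al., 2022; Chen et al., 2023). The new features here are the prescribed non-stationary limit, its attainment from a random start, and the matching threshold.

## 2 Methods

**Clipped Objective.** For $\delta\ge0$, let $g_\delta(r)=|r|$ if $|r|\ge\delta$, and $g_\delta(r)=r^2/(2\delta)+\delta/2$ otherwise. Write $\Phi_\delta$ and $H_\delta$ for the corresponding quantities in (1). The auxiliary variable for a residual $r$ is $1/\max(|r|,\delta)$. Thus $\delta=0$ is the Laplace case, and $\delta=1$ is the Huber case up to an additive constant. Put

$$h(w)=\frac1{NT}\sum_{i,t}|w^\top z_{i,t}|,\qquad\text{so that}\qquad H_0(W)=\sum_c h(W_{c\cdot}).$$

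A point is *stationary* if zero is a Fréchet subgradient there. Since $\Phi_\delta$ is a smooth function plus a convex one, this means that all directional derivatives are nonnegative. Unmarked norms are Euclidean for vectors and spectral for matrices.

**Minibatch Update.** Iteration $k\ge0$ maps $(W^{(k)},\theta^{(k)})$ to $(W^{(k+1)},\theta^{(k+1)})$, using a deterministic learning rate $\eta=\eta_k>0$ and floor $\delta=\delta_k\ge0$. It draws $n$ trials and $\tau$ time points uniformly without replacement, independently of the past. Their product is the batch $\mathcal B$.

First, $\theta$ takes a gradient step of size $\eta$ on $S$, with the average restricted to the sampled trials. Then the rows $c=1,\dots,C$ are updated in order. For the current matrix $W$, let $w=W_{c\cdot}$, $v=W^{-1}e_c$, and

$$
A=\frac1{n\tau}\sum_{(i,t)\in\mathcal B}\frac{z_{i,t}z_{i,t}^\top}{\max(|w^\top z_{i,t}|,\delta)},\qquad
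G=\frac{\lambda T}{n\tau}\sum_{(i,t)\in\mathcal B}\big[\nabla_s\ell_c(w^\top z_i,y_{i,c},\theta_c)\big]_t\,z_{i,t},
$$

with $G=0$ for $c>M$. The new row $w^+=w+\Delta$ minimizes

$$
-\log(v^\top w^+)+(Aw+G)^\top\Delta+\tfrac12\Delta^\top(A+\eta^{-1}I)\Delta \tag{2}
$$

subject to $v^\top w^+>0$. Its optimality condition is

$$
Aw^++G+\Delta/\eta=u,\qquad u:=v/(v^\top w^+). \tag{3}
$$

The vector $u$ is orthogonal to the other rows, and it satisfies $u^\top w^+=1$ and $u^\top w>0$.

Equation (3) is the update in Proposition 1 of Mehta et al. Taking $\delta_k\equiv0$ or $\delta_k\equiv1$ therefore gives their stochastic algorithm, with plain gradient steps for $\theta$. If $\delta=0$ and $w^\top z=0$, we read the infinite weight in the usual way: the sample is dropped from $A$, and the constraint $z^\top w^+=0$ is imposed. The examples below also work with $\delta_k>0$, where this convention is never used.

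**Convergence Analysis.** We begin with the extension that does hold.

**Theorem 1.** *Suppose that the samples span $\mathbb R^C$, that each $\ell_m$ is $C^\infty$ in the source and the parameter, and that $W^{(0)}$ is invertible. Let $\delta_k>0$ and*

$$\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad\delta_k\to\delta_\infty\in[0,\infty),\qquad\eta_k/\delta_k\to0.$$

*Almost surely on the event that $(W^{(k)},\theta^{(k)})$ is bounded, $(W^{(k)})^{-1}$ is bounded and every limit point is stationary for $\Phi_{\delta_\infty}$. Without supervision ($\lambda=0$ and no $\theta$), this event has probability one.*

The proof is in Appendix A. We first show that the proximal step keeps $W$ away from the singular matrices. The update is then a stochastic gradient step whose direction has error $O(\eta_k/\delta_k)$. The next section shows what this error can do when the ratio is large.

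## 3 Counterexamples

**Effect of Sampling Trials.** We use the following condition on the schedules:

$$
\sup_k\eta_k<\infty,\qquad\eta_{k+1}\ge\eta_k/2,\qquad\sum_k(\delta_k/\eta_k)^q<\infty\ \text{ for some }q\ge1. \tag{4}
$$

It includes the unclipped algorithm with a constant learning rate, or with $\eta_k\propto(k+1)^{-\beta}$ for $0<\beta\le1$.

**Theorem 2.** *Fix $C\ge2$, batch sizes $n\ge1$ and $\tau\ge C+1$, schedules satisfying (4), and a distribution for $W^{(0)}$ that has a density. Let $b_1,\dots,b_J$ span $\mathbb R^C$, and put $h_{\rm ref}(w)=J^{-1}\sum_l|w^\top b_l|$. For every orthogonal matrix $Q$ and every $\varepsilon\in(0,1)$, there is a dataset with $T=\tau$ that has the following properties.*

1. *For some $\chi>0$, we have $(1-\varepsilon)h_{\rm ref}\le\chi h\le(1+\varepsilon)h_{\rm ref}$ on $\mathbb R^C$.*
2. *With probability at least $1-\varepsilon$, the unsupervised iterates stay in a compact set of invertible matrices, and each normalized row $W^{(k)}_{c\cdot}/\|W^{(k)}_{c\cdot}\|$ converges to $Q_{c\cdot}$ or to $-Q_{c\cdot}$.*

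Multiplying $h$ by $\chi$ only rescales $W$ and shifts $\Phi_0$ by a constant. The objective and the limit can therefore be chosen separately.

A scalar calculation motivates the proof, which is given in Appendix B. For a batch loss $R|x|-Fx$, the analogue of (3) is

$$x^+=\frac{d\,(F+x/\eta)}{R+d/\eta},\qquad d=\max(|x|,\delta).$$

When $d\ll\eta$, this multiplies $d$ by roughly $F/R$. Stationarity of zero depends on $\mathbb EF/\mathbb ER$, whereas attraction to zero depends on the moments of $|F|/R$. A rare trial in which both $F$ and $R$ are large can dominate the first quantity while barely affecting a given moment. Escape then requires many such trials in close succession, and (4) makes the probabilities of these runs summable.

**Effect of Clipping.** Together, the two theorems locate the critical exponent.

**Corollary 3.** *Consider the unsupervised algorithm with $\tau>C\ge2$, started from a distribution with a density. Let $\eta_k=\eta_0(k+1)^{-\beta}$ and $\delta_k=\delta_0(k+1)^{-\gamma}$, where $1/2<\beta\le1$ and $\gamma,\eta_0,\delta_0>0$.*

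1. *If $\gamma<\beta$, then on every dataset spanning $\mathbb R^C$, the distance from $W^{(k)}$ to the stationary set of $\Phi_0$ tends to zero almost surely.*
2. *If $\gamma>\beta$, or if there is no clipping, then for every $\varepsilon\in(0,1/2)$ there is a spanning dataset on which the following holds with probability at least $1-\varepsilon$. The iterates stay in a compact set of invertible matrices, and no limit point is stationary for $\Phi_0$.*

*Proof.* The first claim follows from Theorem 1. For the second, apply Theorem 2 with $Q=I$, $b_1=3(e_1+e_2)$ and $b_l=e_l$ for $2\le l\le C$. Every limit point is then diagonal. Since $h_{\rm ref}(e_1)=3h_{\rm ref}(e_1-e_2)$, we have $h(e_1-e_2)<h(e_1)$. Moving the first row in the direction $-W_{11}e_2$ leaves the determinant unchanged and, by convexity, has negative directional derivative. ∎

**Effect of Supervision.** In Theorem 2, each sampled trial is used in full. With supervision, failure is also possible when $\tau$ is an arbitrarily small fraction of $T$.

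**Proposition 4.** *Fix $n\ge1$, $\tau\ge2$ and an even $T\ge\tau$. Assume (4), $\eta_k\to0$ and $\eta_k/\eta_{k+1}\to1$. Let $W^{(0)}$ have an everywhere positive density. There is a dataset with $C=2$, $M=1$ and $\lambda=1$, and a smooth convex loss not involving $\theta$, for which the iterates have no stationary limit point of $\Phi_0$ with positive probability.*

The proof is in Appendix B.5.

## 4 Conclusion

For the Laplace likelihood, minibatch MultiICA needs a residual floor tied to its learning rate. The choice $\delta_k=\sqrt{\eta_k}$ suffices under the hypotheses of Theorem 1. A floor polynomially smaller than the learning rate can leave the algorithm at a limit unrelated to its objective.

These are worst-case statements. The examples use exactly repeated sample directions and very unequal amplitudes, and we make no claim about typical recordings. They do not contradict the full batch results of Mehta et al. We leave open the boundary case $\gamma=\beta$ and the question of rates.

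## A Stationarity with Sufficient Clipping

We first confine the iterates to a compact set of invertible matrices, and then prove an approximate descent inequality there.

### A.1 Stability

**Lemma 5.** *If $\|v\|\le K$ and $\|Aw+G\|\le K$, then $\Delta=O(\eta)$ and $u=(1+O(\eta))v$ as $\eta\to0$. The constants depend only on $K$.*

*Proof.* By (3), $\Delta=P(u-Aw-G)$ with $P=(A+\eta^{-1}I)^{-1}$, so $0\preceq P\preceq\eta I$. If zero-residual constraints are present, $P$ is the inverse on the constraint subspace, extended by zero, and obeys the same bounds. Put $r=v^\top w^+>0$. Then

$$r=1+v^\top Pv/r-v^\top P(Aw+G)\ge1-K^2\eta.$$

Hence $u=v/r$ is bounded. This gives $\Delta=O(\eta)$, and so $r=1+v^\top\Delta=1+O(\eta)$. ∎

**Lemma 6.** *Under the hypotheses of Theorem 1, the following hold.*

1. *Without supervision, $W^{(k)}$ is almost surely bounded.*
2. *On every path where $(W^{(k)},\theta^{(k)})$ is bounded, so is $(W^{(k)})^{-1}$.*

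*Proof.* Let $z_{\max}=\max_{i,t}\|z_{i,t}\|$, and let $h_{\mathcal B}$ be the batch version of $h$.

For the first claim, apply $a^2/d\ge2|a|-d$ to each sample:

$$(w^+)^\top Aw^+\ge2h_{\mathcal B}(w^+)-h_{\mathcal B}(w)-\delta\ge h_{\mathcal B}(w)-2z_{\max}\|\Delta\|-\delta.$$

Taking the inner product of (3) with $w^+$ gives

$$\|w^+\|^2-\|w\|^2=2\eta\big(1-(w^+)^\top Aw^+\big)-\|\Delta\|^2\le2\eta\big(K-h_{\mathcal B}(w)\big),$$

where $K=\sup_k(1+\delta_k+2z_{\max}^2\eta_k)$. Since $h$ is a norm, we can choose $R$ such that $h(w)\ge K$ whenever $\|w\|^2\ge R$. Put $Y_k=1+(\|W^{(k)}_{c\cdot}\|^2-R)_+^2$. Using $(a+b)_+^2\le a_+^2+2a_+b+b^2$ and $\mathbb Eh_{\mathcal B}=h$, we obtain

$$\mathbb E[Y_{k+1}\mid\text{past}]\le(1+K'\eta_k^2)Y_k$$

for a constant $K'$. Thus $Y_k/\prod_{j<k}(1+K'\eta_j^2)$ is a nonnegative supermartingale, conditionally on $W^{(0)}$. The product converges, so $Y_k$ is almost surely bounded.

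For the second claim, write $\Delta_c$ and $u_c$ for the vectors in the update of row $c$, and put $\Delta W=W^{(k+1)}-W^{(k)}$. The vectors $Aw+G$ are bounded along the path, because $\|Aw\|\le z_{\max}$. Expression (2) vanishes at $\Delta=0$, and its first term is the change in $L$. Summing over rows gives, for a new constant $K$,

$$L(W^{(k+1)})-L(W^{(k)})\le K\|\Delta W\|_F-\frac{\|\Delta W\|_F^2}{2\eta_k}\le\frac{K^2\eta_k}2.$$

Suppose that $L$ increases at iteration $k$. Then $\|\Delta W\|_F\le2K\eta_k$. Since $\|A\|\le z_{\max}^2/\delta_k$, equation (3) shows that every $u_c$ is $O(1)$.

Updating row $c$ multiplies the inverse matrix on the left by $I-u_c\Delta_c^\top$, and $u_c$ is column $c$ of the resulting inverse. Therefore $u_c=(I+O(\eta_k))(W^{(k)})^{-1}e_c$. For large $k$, this bounds $(W^{(k)})^{-1}$, and hence bounds $L(W^{(k)})$ from above.

Eventually, then, $L$ can increase only from below a fixed level, and only by $O(\eta_k)$. So $L$ is bounded above. Together with boundedness of $W^{(k)}$, this bounds the inverses. ∎

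### A.2 Proof of Theorem 1

Write $p_k=(W^{(k)},\theta^{(k)})$, regarded as a vector. By Lemma 6 and a countable exhaustion, it suffices to work on the event that all $p_k$ lie in a fixed compact set $\mathcal K$ on which $W$ is invertible.

Apply Lemma 5 to the rows in turn. All steps are $O(\eta_k)$, and $u_c=(W^{(k)})^{-1}e_c+O(\eta_k)$. Also, $Aw$ is the batch gradient of $H_{\delta_k}$ in row $c$, and $A\Delta=O(\eta_k/\delta_k)$. Equation (3) therefore gives

$$p_{k+1}=p_k-\eta_k\big(\nabla\Phi_{\delta_k}(p_k)+\xi_k+o(1)\big). \tag{5}$$

Here $\xi_k$ is the batch gradient at $p_k$ minus its mean. It is bounded on $\mathcal K$ and has conditional mean zero.

Choose a compactly supported $C^\infty$ function $\psi$ that equals $L+S$ near $\mathcal K$. Put $\Psi=H_{\delta_\infty}+\psi$, and choose $\nu>0$ so that $\nabla\psi$ is $1/(2\nu)$-Lipschitz. Consider the Moreau envelope

$$\mathcal M(p)=\min_{p'}\Big\{\Psi(p')+\frac{\|p'-p\|^2}{2\nu}\Big\}.$$

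Because $\Psi+\|\cdot\|^2/(4\nu)$ is convex, the minimizer $\hat p$ is unique, and $\mathcal M$ has the Lipschitz gradient $(p-\hat p)/\nu$. This gradient vanishes exactly at the stationary points of $\Psi$, where $\mathcal M=\Psi$ (see Davis and Drusvyatskiy, 2019).

The function $H_{\delta_k}$ is convex and converges uniformly to $H_{\delta_\infty}$. Hence, uniformly for $p\in\mathcal K$,

$$\langle\nabla\Phi_{\delta_k}(p),p-\hat p\rangle\ge\Psi(p)-\Psi(\hat p)-\frac{\|p-\hat p\|^2}{4\nu}-o(1)\ge\frac{\|p-\hat p\|^2}{4\nu}-o(1).$$

The martingale $\sum_k\eta_k\langle\nabla\mathcal M(p_k),\xi_k\rangle\mathbf 1\{p_k\in\mathcal K\}$ converges almost surely, since $\sum\eta_k^2<\infty$. Let $m_k$ be $\mathcal M(p_k)$ minus the tail of this series from index $k$. By (5),

$$m_{k+1}\le m_k-\eta_k\big(\tfrac14\|\nabla\mathcal M(p_k)\|^2-o(1)\big). \tag{6}$$

Moreover, $m_k-\mathcal M(p_k)\to0$ and $m_{k+1}-m_k\to0$.

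The hyperplanes $W_{c\cdot}^\top z_{i,t}=\pm\delta_\infty$ divide the space into finitely many relatively open polyhedra. The restriction of $\Psi$ to each is $C^\infty$, and a stationary point is critical for the restriction to its own polyhedron. By Sard's theorem, the critical values of $\mathcal M$ form a null set.

If $\liminf m_k<\limsup m_k$, choose a noncritical value $a$ strictly between them. On $\mathcal K$, the gradient of $\mathcal M$ is bounded away from zero wherever $\mathcal M$ is close to $a$. Then (6) rules out upward crossings of $a$ for large $k$, a contradiction. So $m_k$ converges.

Finally, suppose that a limit point has $\nabla\mathcal M\ne0$. Then $\|\nabla\mathcal M\|$ is bounded away from zero on a ball around it. Steps are $O(\eta_k)$ and $\sum\eta_k=\infty$. After each sufficiently late visit to the ball of half the radius, the iterates therefore stay in the full ball while the learning rates sum to a fixed positive amount. By (6), $m_k$ drops by a fixed amount infinitely often, which contradicts its convergence. ∎

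## B Convergence to a Prescribed Basis

The proof of Theorem 2 has three steps. Near a diagonal matrix, most batches strongly contract the off-diagonal entries, and the remaining batches expand them by a factor independent of $N$. The first iterations bring a random matrix into this region. A moment bound then keeps it there.

### B.1 Construction

Replacing each sample $z$ by $Qz$, and $W^{(0)}$ by $W^{(0)}Q^\top$, replaces every iterate by $W^{(k)}Q^\top$. We may therefore take $Q=I$. After a perturbation that changes $h_{\rm ref}$ by a factor within $1\pm\varepsilon/3$, we may also assume that $b_{\min}:=\min_{l,j}|(b_l)_j|>0$.

The constants will be chosen in the order $\Gamma,V,\kappa,k_0,N,\sigma,\Lambda$. Given $\Gamma\ge1$, put $h_\Gamma(x)=\sum_j\Gamma^j|x_j|$, and choose $V$ so that

$$(J+1)h_\Gamma\le(\varepsilon/3)Vh_{\rm ref}.$$

Take $N>\max(n,J)$, and form two kinds of trials.

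- There are $N-J$ *quiet* trials. Each has $\tau$ samples, all positive multiples of coordinate vectors, and uses every axis. The amplitudes on axis $j$ are equal and sum to $\tau\Gamma^j$.
- There are $J$ *loud* trials. Trial $l$ contains the sample $\tau NVb_l/J$. Its other $\tau-1\ge C$ samples are positive multiples of coordinate vectors and use every axis. Their amplitudes on axis $j$ are equal and sum to $\tau N\Gamma^j$.

All axis amplitudes are at least one. The dataset consists of these trials multiplied by $\Lambda$. Thus

$$h=\Lambda\big[Vh_{\rm ref}+(J+1-J/N)h_\Gamma\big],$$

which proves the first claim of Theorem 2, with $\chi=1/(\Lambda V)$.

From now on we work with $X=\Lambda W$. It follows the same algorithm on the unscaled trials, with floor $\delta_k$, learning rate $\eta=\Lambda^2\eta_k$, and starting point $\Lambda W^{(0)}$.

Consider the update of a row $x$ on a batch with $m$ loud trials. Call the batch quiet if $m=0$, and loud otherwise. A sample $\alpha e_j$ contributes $(\alpha/n\tau)/\max(|x_j|,\delta/\alpha)$ to $A_{jj}$. Therefore

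$$
A=\operatorname{diag}(R_j/d_j)+D,\qquad R_j=\Gamma^j\,\frac{n-m+mN}{n},\qquad|x_j|\le d_j\le\max(|x_j|,\delta). \tag{7}
$$

The matrix $D\succeq0$ comes from the samples parallel to the $b_l$, and it vanishes on quiet batches. If $d_j=0$, then $x_j^+=0$ and coordinate $j$ of (3) is omitted.

### B.2 Row Inequalities

We first bound the row norms. If $\|x^+\|\ge\|x\|$, then $(x^+)^\top(x^+-x)\ge0$, so (3) gives $(x^+)^\top Ax^+\le1$. By (7), $\|x^+\|^2\le\max(\|x\|,\delta)$. Consequently every row of every iterate satisfies

$$\|x\|\le\max\big(\Lambda\|W^{(0)}\|,\ 1,\ \sup_k\delta_k\big). \tag{8}$$

The supremum is finite by (4).

Define the *tilt* of row $c$ as $\max_{j\ne c}|X_{cj}|/|X_{cc}|$, and let $E(X)$ be the largest tilt. Suppose that $E(X)\le\rho\le1/(2C)$ and that $u$ is orthogonal to all rows except row $c$. Then $|u_j|\le\rho\sum_{l\ne j}|u_l|$ for $j\ne c$. Taking the maximum over $j$ and rearranging gives

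$$|u_j|\le2\rho|u_c|\qquad(j\ne c). \tag{9}$$

Put $K_0=2V\max_l\|b_l\|^2/(Jb_{\min})$ and $B=2N\Gamma^C(1+2K_0)$.

**Lemma 7.** *There is a constant $\kappa_0\in(0,1)$, independent of $N$ and $\Lambda$, with the following property. Let $x$ be row $c$ of $X$, and put $s=|x_c|$. Suppose that*

$$E(X)\le\rho,\qquad\delta\le\rho s,\qquad\omega\ge\Gamma^C+s/\eta,\qquad\omega\rho\le\kappa_0.$$

*Then the new row has tilt at most $4\rho(\omega\rho+K_0\mathbf 1_{\rm loud})$. Its diagonal entry keeps its sign, and $B|x_c^+|\ge\min(Bs,\sqrt{Bs})$.*

*Proof.* Changing the sign of $x$ only changes the sign of $x^+$, so assume $x_c=s$. Since $\omega\ge1$, we have $\rho\le\kappa_0$. For small $\kappa_0$, every $l$ satisfies $|b_l^\top x|\ge b_{\min}s/2$. Hence, for every $j$,

$$\|D\|\le\frac{mN}n\,\frac{K_0}s\le\frac{K_0R_j}s\,\mathbf 1_{\rm loud}.$$

Also, $d_c=s$, and $d_j\le\rho s$ for $j\ne c$.

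From (9) and $u^\top x>0$, we get $u_c>0$. The vector $f=u+x/\eta$ therefore satisfies $|f_j|\le2\rho f_c$ for $j\ne c$. Equation (3) reads $(A+\eta^{-1}I)x^+=f$, and its coordinate $c$ gives

$$f_c\le(R_c/s+1/\eta+\|D\|)\|x^+\|.$$

For $j\ne c$, use coordinate $j$ together with $R_j\ge1$ and $R_c/R_j\le\Gamma^C$:

$$|x_j^+|\le\frac{\rho s}{R_j}\big(2\rho f_c+\|D\|\|x^+\|\big)\le2\rho(\omega\rho+K_0\mathbf 1_{\rm loud})\|x^+\|.$$

For $\kappa_0$ small in terms of $C$ and $K_0$, this implies $\|x^+\|\le2|x_c^+|$. The tilt bound follows.

The tilt bound, (9) and $u^\top x^+=1$ give $u_cx_c^+\ge1/2$. In particular, $x_c^+>0$. If $x_c^+\le s$, then coordinate $c$ of (3) yields

$$u_c\le(R_c/s)(1+2K_0)\,x_c^+.$$

Since $R_c\le N\Gamma^C$, we obtain $(x_c^+)^2\ge s/B$, which proves the last claim. ∎

### B.3 The First Iterations

An *ideal sweep* acts on an invertible matrix whose rows are considered up to nonzero scalars. For $c=1,\dots,C$, it replaces the current row $y$ by $(|y_j|v_j)_j$, where $v\ne0$ is orthogonal to the other rows. Invertibility is preserved, because $v^\top y\ne0$ implies $\sum_j|y_j|v_j^2>0$. Let $Y^{(k)}$ be the result of $k$ ideal sweeps started from $W^{(0)}\operatorname{diag}(\Gamma^j)$.

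**Lemma 8.** *Let $W^{(0)}$ be invertible.*

1. *Fix $\Gamma$ and $k$, and suppose that the first $k$ batches are quiet. As $\Lambda\to\infty$, the row norms of $X^{(k)}$ tend to infinity, and the row directions of $X^{(k)}\operatorname{diag}(\Gamma^j)$ converge to those of $Y^{(k)}$.*
2. *If all principal minors of $W^{(0)}$ are nonzero, then $E(Y^{(2)})\to0$ as $\Gamma\to\infty$.*
3. *If $E(Y^{(k)})\le1/(2C)$, then $E(Y^{(k+1)})\le2E(Y^{(k)})^2$.*

*Proof.* For the first claim, we use induction over row updates. Suppose that all row norms tend to infinity and are $O(\Lambda)$, and that the normalized rows converge to an invertible matrix. Write $x/\|x\|\to\bar x$ and $u/\|u\|\to\bar v$. By (3) and (7),

$$x_j^+=\frac{d_j(u_j+x_j/\eta)}{\Gamma^j+d_j/\eta}=\|x\|\big(\Gamma^{-j}|\bar x_j|+o(1)\big)\big(u_j+O(1/\Lambda)\big).$$

Put $\bar c=\sum_j\Gamma^{-j}|\bar x_j|\bar v_j^2>0$ and $r=\|u\|\sqrt{\|x\|}$. The identity $u^\top x^+=1$ becomes $1=(\bar c+o(1))r^2+o(1)\,r$. Thus $r\to\bar c^{-1/2}$, and

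$$x_j^+/\sqrt{\|x\|}\to\bar c^{-1/2}\,\Gamma^{-j}|\bar x_j|\bar v_j.$$

Multiplying column $j$ by $\Gamma^j$ changes the normal vector to $(\Gamma^{-j}\bar v_j)_j$. In those coordinates, this limit is the ideal update. The induction hypothesis is preserved.

For the second claim, let $\Gamma\to\infty$. We show by induction on $c$ that, after its first update, row $c$ can be scaled to have diagonal entry $1$, entries $o(1)$ to its left, and entries $O(1)$ to its right. Normalize the vector $v$ used for row $c$ by $\|v\|_\infty=1$, and set $\tilde v_j=\Gamma^{j-c}v_j$.

The leading block of the earlier rows is a bounded unit upper triangular matrix plus $o(1)$, so its inverse is bounded. Orthogonality to those rows gives $\|v_{<c}\|=O(\|v_{\ge c}\|)$. Orthogonality to the later rows gives $\sum_jW^{(0)}_{lj}\tilde v_j=0$ for $l>c$. Since the trailing principal minor is nonzero, $\tilde v_{>c}=O(1)$.

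It follows that $v_{>c}=o(1)$, so $|v_c|$ is bounded away from zero. The new row is proportional to $(|W^{(0)}_{cj}|\tilde v_j)_j$, which has the required form.

In the second sweep, suppose that each row $j<c$ has become $e_j+o(1)$. These rows force $v_{<c}=o(1)$. The nearly triangular later rows then force $v_{>c}=o(1)$. Thus row $c$ becomes $e_c+o(1)$ after scaling.

The third claim follows by applying (9) to each row in turn. ∎

### B.4 Absorption

**Lemma 9.** *Let $q\ge1$ and $\kappa>0$, and let $\varphi_k\in[0,\kappa]$ be deterministic. Let $(a_k)_{k\ge k_0}$ be a nonnegative adapted process with $a_{k_0}$ given. Suppose that*

$$a_{k+1}\le\xi_k\max(a_k,\varphi_k)\qquad\text{whenever }a_{k_0},\dots,a_k\le\kappa,$$

*where $\xi_k\ge0$ is independent of the past and $\mathbb E\xi_k^q\le3/4$. Then, with probability at least*

$$1-4\kappa^{-q}\Big(a_{k_0}^q+\sum_{k\ge k_0}\varphi_k^q\Big),$$

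*the process never exceeds $\kappa$ and converges to zero.*

*Proof.* We may assume that the sum is finite. Put $Z_k=a_k^q\,\mathbf 1\{a_j\le\kappa\text{ for }k_0\le j<k\}$. Then $\mathbb EZ_{k+1}\le\frac34(\mathbb EZ_k+\varphi_k^q)$, so

$$\mathbb E\sum_kZ_k\le4a_{k_0}^q+3\sum_k\varphi_k^q.$$

In particular, $Z_k\to0$ almost surely. If the process ever exceeds $\kappa$, then $\sum_kZ_k>\kappa^q$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* The principal minors of $W^{(0)}$ are almost surely nonzero. By Lemma 8, we can choose $\Gamma$ so that the event

$$\mathcal G=\{E(Y^{(2)})\le1/(2C)\}$$

has probability at least $1-\varepsilon/4$. This fixes $V$, $K_0$ and $\kappa_0$. Put

$$K_1=4(1+K_0),\qquad\kappa=\min(\kappa_0K_1^{-C},\,1/32),\qquad\omega_k=\Gamma^C+1/\eta_k.$$

Condition (4) implies $\omega_{k+1}\le2\omega_k$ and $\sum_k(\omega_k\delta_k)^q<\infty$. Define $a_*$ by $a_*^q=\varepsilon\kappa^q/32$. We choose the remaining constants as follows.

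1. On $\mathcal G$, Lemma 8 gives $E(Y^{(k)})\le2^{-2^{k-2}}$ for $k\ge2$. Choose $k_0\ge2$ so that $\omega_{k_0}\Gamma^C2^{-2^{k_0-2}}\le a_*/2$.
2. A batch is loud with probability at most $nJ/N$. Choose $N$ so that $k_0nJ/N\le\varepsilon/4$ and $(2K_1^C)^q\,nJ/N\le1/2$.
3. For $k\ge k_0$ and $\sigma\ge1$, put $s_k=B^{-1}(B\sigma)^{2^{-(k-k_0)}}$ and $\varphi_k=\omega_k\delta_k/s_k$. We have $s_k\ge1/B$, and $s_k\to\infty$ as $\sigma\to\infty$ for each fixed $k$. By dominated convergence, choose $\sigma$ so that $\sum_{k\ge k_0}\varphi_k^q\le a_*^q$.
4. Undoing the column scaling multiplies tilts by at most $\Gamma^C$. By Lemma 8 and (8), we can therefore choose $\Lambda$ so that three conditions hold together with probability at least $1-3\varepsilon/4$: the right side of (8) is at most $\Lambda^2$; $\min_c|X^{(k_0)}_{cc}|\ge\sigma$; and $\omega_{k_0}E(X^{(k_0)})\le a_*$.

Condition on any history up to time $k_0$ that satisfies these three conditions. Put $a_k=\omega_kE(X^{(k)})$.

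Suppose that $a_k\le\kappa$ and that all diagonal entries of $X^{(k)}$ have magnitude at least $s_k$. Lemma 7 then applies with $\omega=\omega_k$ and $\rho=\max(a_k,\varphi_k)/\omega_k$. Indeed, $\delta_k\le\rho s_k$, and $s/(\Lambda^2\eta_k)\le1/\eta_k$.

On a quiet batch, every new row has tilt at most $4\kappa\rho\le\rho$, so the same $\rho$ serves for the whole iteration. On a loud batch, each row update multiplies the bound $\rho$ by at most $K_1$. The choice of $\kappa$ keeps Lemma 7 applicable to all $C$ rows. In either case, the new diagonal entries keep their signs and have magnitude at least $s_{k+1}$.

By induction, the recursion in Lemma 9 holds with $\xi_k=8\kappa$ on quiet batches and $\xi_k=2K_1^C$ on loud batches. Our choices give $\mathbb E\xi_k^q\le1/4+1/2$. Hence, with conditional probability at least $1-8a_*^q/\kappa^q=1-\varepsilon/4$, we have $a_k\le\kappa$ for all $k\ge k_0$ and $a_k\to0$.

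On this event the tilts tend to zero. From time $k_0$ on, the diagonal entries have fixed signs and magnitudes in $[1/B,\Lambda^2]$. This proves the second claim of Theorem 2. ∎

### B.5 Subsampling in Time

*Proof of Proposition 4.* Put $\kappa=1/(20\tau)$, and choose $N\ge10\cdot6^qn$. In trials $2,\dots,N$, let $z_{i,t}=e_1$ for odd $t$ and $z_{i,t}=e_2$ for even $t$, with label $0$. Let trial $1$ be $N$ times the same signal, with label $1$. Use the loss

$$\ell_1(s,y)=\frac{5y}T\sum_{t\text{ even}}\log(1+e^{-s_t}).$$

At an invertible diagonal matrix, the derivative of $\Phi_0$ in the direction $e_1e_2^\top$ is $(2N-1)/(2N)-5/4<0$. It therefore suffices to show that $m_k=\max(|W_{12}^{(k)}|,|W_{21}^{(k)}|)$ tends to zero with positive probability.

As in (7), $A=\operatorname{diag}(R_j/d_j)$. Now either $1/\tau\le R_j\le N$, or the batch has no sample on axis $j$ and $R_j=A_{jj}=0$. The only entry of $G$ that can be nonzero is $G_2$ in row $1$, and it satisfies $|G_2|\le5R_2$. It vanishes unless trial $1$ is sampled.

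Suppose that $k$ is large, that both diagonal entries are at least $1/(4N)$, and that $\hat m:=\max(m_k,\delta_k)\le\kappa\eta_k$. Apply Lemma 5 and the formula for a $2\times2$ inverse to the two rows in turn. They give $u_c=(1+o(1))/W_{cc}$ and $u_j=O(\hat m)$ for $j\ne c$. For the second row, this uses the bound on the first row's new off-diagonal entry obtained below.

A diagonal entry moves by $O(\eta_k)$, and it increases whenever it is at most $1/(2N)$, since then $u_c>N\ge(Aw)_c$. It therefore stays at least $1/(4N)$.

For an off-diagonal entry with $R_j=0$, equation (3) gives $|W_{cj}^+|\le(1+O(\eta_k))\hat m$. If $R_j>0$, it gives

$$|W_{cj}^+|\le\frac{\hat m}{R_j}\Big(|G_j|+O(\hat m)+\frac{\hat m}{\eta_k}\Big)\le\hat m\big(5\cdot\mathbf 1\{\text{trial 1 is sampled}\}+2\tau\kappa\big).$$

The sampled time points include both parities with probability at least $1/2$. Thus $a_k=m_k/\eta_k$ and $\varphi_k=\delta_k/\eta_k$ satisfy the recursion of Lemma 9, with

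$$\mathbb E\xi_k^q\le(1+o(1))\Big(\frac12+10^{-q}+6^q\frac nN\Big)\le\frac34$$

for large $k$. Fix $k_0$ beyond which these estimates hold and for which $4\kappa^{-q}\sum_{k\ge k_0}\varphi_k^q\le1/4$.

It remains to reach this region. Fix a sequence of $k_0$ batches that avoid trial $1$; it occurs with positive probability. Started from $I$, the iterates along this sequence remain diagonal, with positive entries. These entries stay at least $1$: an update from $w_c\ge1$ to $w_c^+<1$ would have $u_c=1/w_c^+>1\ge(Aw)_c$, which by (3) forces an increase.

The updates are continuous in the starting matrix. Hence all starts in some neighborhood of $I$ lead to diagonal entries at least $1/2$ and to $4\kappa^{-q}a_{k_0}^q\le1/4$. This neighborhood has positive probability. By Lemma 9, $m_k\to0$ with conditional probability at least $1/2$. ∎
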